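# Robust Submodular Selection in a Single Greedy Run

Claude

*Autonomous unpublished manuscript*

**Keywords:** Submodular Functions; Robust Optimization; Observation Selection; Greedy Algorithms

## Abstract

A set of observations often has to serve many objectives at once. For integral, monotonic submodular objectives, the main theorem of Krause, McMahan, Guestrin and Gupta states that the best worst-case score of $k$ observations can be matched efficiently with logarithmically more observations. Their proof solves a submodular covering problem at each step of a binary search, and relies on Wolsey's theorem. We give a short, self-contained proof of the same guarantee that needs neither the covering reduction nor the search. The key observation is that a target score which turns out to be too high can be lowered without discarding anything already selected. One greedy run therefore suffices. Our two lemmas also prove the theorem for the original SATURATE algorithm, with the same constant and evaluation count, provided its trial scores are rounded up to integers. A correction of this kind is necessary: we show that the statement is false for the pseudocode as printed.

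## 1 Introduction

Sensors in a water network should detect a contamination wherever it starts, and an experiment should be informative whatever the unknown parameters are. In such tasks, each scenario has its own objective function with diminishing returns, and a selection is judged by its lowest score.

Krause et al. (2008) introduced the SATURATE algorithm for this problem. Their main result (Theorem 5 there) says that it matches the optimal worst-case score while exceeding the budget by a logarithmic factor. The argument has three layers. First, the objectives are truncated at a trial score and averaged, which gives a submodular covering problem. Second, a theorem of Wolsey (1982) bounds the size of the greedy cover. Third, a binary search locates the right score, building a new cover for each trial.

In this paper, we show that the size bound does not require the trial score to be right, or even fixed. In particular:

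- We derive the guarantee from two lemmas, each proved in a few lines from the definitions. The resulting algorithm is a single loop, and its evaluation bound has no logarithmic factor.
- We deduce from the same lemmas the full theorem for SATURATE with integer trial scores.
- We show that with the fractional trial scores of the printed pseudocode, the size bound must be doubled, and no smaller constant factor suffices.

Section 2 states the problem. Section 3 gives the simplified argument, and Section 4 applies it to SATURATE. Section 5 treats fractional trial scores and is not needed for the preceding results. Section 6 discusses related work, and Section 7 concludes. The proofs are in Appendix A and use no outside results.

## 2 The Robust Selection Problem

Let $\mathcal V$ be a finite set of possible observations. We write $A+s$ for $A\cup\{s\}$, and $x^+$ for $\max\{x,0\}$.

**Definition 1** *A function $F:2^{\mathcal V}\to\mathbb R$ is* normalized *if $F(\emptyset)=0$. It is* monotonic and submodular *if, for all $A\subseteq B\subseteq\mathcal V$ and $s\in\mathcal V$,*
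$$F(A+s)-F(A)\;\ge\;F(B+s)-F(B)\;\ge\;0 .$$

As in the theorem of Krause et al. (2008), we are given integer-valued, normalized, monotonic submodular functions $F_1,\dots,F_m$ and an integer $k$. Set
$$c^*=\max_{|A|\le k}\min_i F_i(A),\qquad d=\max_{s\in\mathcal V}\sum_i F_i(\{s\}),\qquad \alpha=1+\ln d .$$
We assume $k\ge1$ and $d\ge 1$, since otherwise the empty set is optimal. The goal is to find a set $A$ with
$$\min_i F_i(A)\ge c^*\qquad\text{and}\qquad |A|\le\alpha k. \tag{2.1}$$

## 3 The Descending Level Algorithm

We call a target score $c$ a *level*. The *deficit* of $A$ at level $c$ is
$$D_c(A)=\sum_i\,(c-F_i(A))^+ .$$
It vanishes exactly when every objective has reached $c$. The *gain* of an element $s$ is the amount of deficit it removes:
$$D_c(A)-D_c(A+s)=\sum_i\min\bigl\{(c-F_i(A))^+,\;F_i(A+s)-F_i(A)\bigr\}. \tag{3.1}$$
The $i$-th term is at most $F_i(\{s\})$, so every gain is at most $d$. When $D_c(A)>0$, we call $s$ *good* if its gain is at least $D_c(A)/k$.

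The first lemma says that good elements can run out only when the level is too high.

**Lemma 2** *If $c\le c^*$ and $D_c(A)>0$, then some element is good.*

The second says that good elements cannot be added many times. It makes no reference to $c^*$, and it allows the level to move, because lowering the level can only reduce the deficit.

**Lemma 3** *Start from $A=\emptyset$ and any integer level. Perform any sequence of steps, each of which either adds a good element to $A$ or lowers the level to a smaller integer. Then at most $\alpha k$ elements are added.*

Together they suggest Algorithm 1.

> DESCEND$(F_1,\dots,F_m,k)$
> $A\leftarrow\emptyset$; $c\leftarrow\min_iF_i(\mathcal V)$
> **while** $D_c(A)>0$ **do**
> &emsp; **if** some $s$ is good **then** $A\leftarrow A+s$ **else** $c\leftarrow c-1$
> **return** $A$

**Algorithm 1:** The descending level algorithm.

Lemma 2 keeps the level from falling below $c^*$, and Lemma 3 keeps the set small. These are the two halves of (2.1).

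**Theorem 4** DESCEND *returns a set satisfying (2.1). It can be implemented with $\mathcal O\bigl(m|\mathcal V|\min\{|\mathcal V|,\alpha k\}\bigr)$ function evaluations and a number of arithmetic operations polynomial in $m$ and $|\mathcal V|$.*

For illustration, take a scaled version of the example in Section 3 of Krause et al. (2008). There are two additive objectives, $k=2$, and four elements worth $(10,0)$, $(0,10)$, $(1,1)$ and $(1,1)$. No element is good at level 12 or 11. At level 10, the algorithm adds the first two elements, which form the optimal solution.

## 4 The Guarantee for SATURATE

SATURATE calls a greedy routine GPC$(c)$. This routine starts from $A=\emptyset$ and adds a new element of largest gain until $D_c(A)=0$. Krause et al. (2008) describe it through the function $\overline F_c=c-D_c/m$, which leads to the same choices. Algorithm 2 is their algorithm with one change: it calls GPC$(\lceil c\rceil)$ in place of GPC$(c)$.

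> SATURATE$(F_1,\dots,F_m,k,\alpha)$
> $c_{\min}\leftarrow0$; $c_{\max}\leftarrow\min_iF_i(\mathcal V)$; $A_{best}\leftarrow\emptyset$
> **while** $c_{\max}-c_{\min}\ge 1/m$ **do**
> &emsp; $c\leftarrow(c_{\min}+c_{\max})/2$; $A\leftarrow\mathrm{GPC}(\lceil c\rceil)$
> &emsp; **if** $|A|>\alpha k$ **then** $c_{\max}\leftarrow c$ **else** $(c_{\min},A_{best})\leftarrow(c,A)$
> **return** $A_{best}$

**Algorithm 2:** SATURATE with rounded levels.

At an integer level of at most $c^*$, GPC adds only good elements, so Lemma 3 applies to it. This yields the main theorem of Krause et al. (2008).

**Theorem 5** *Algorithm 2 returns a set $A_S$ with*
$$\min_iF_i(A_S)\ge\max_{|A|\le k}\min_iF_i(A)\qquad\text{and}\qquad|A_S|\le\alpha k,$$
*where $\alpha=1+\ln\bigl(\max_s\sum_iF_i(\{s\})\bigr)$. It uses $\mathcal O\bigl(|\mathcal V|^2m\log\sum_iF_i(\mathcal V)\bigr)$ function evaluations.*

As usual, the logarithm inside $\mathcal O(\cdot)$ is read as at least 1.

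## 5 The Cost of Fractional Levels

One may wonder whether the rounding is only a convenience for our proof. It is not. The original proof applies the integer form of Wolsey's bound to $\sum_i\min\{F_i,c\}$, but this function need not be integral when $c$ is a midpoint of the search. The next result determines what is lost. *Unrounded* SATURATE denotes Algorithm 2 with the call GPC$(c)$, as originally printed. Its *size limit* is the number against which $|A|$ is tested.

**Proposition 6** *(a) With size limit $2\alpha k$, unrounded* SATURATE *returns a set of worst-case score at least $c^*$.*

*(b) For every $\lambda\in[1,2)$, there is an instance with $c^*\ge2$ on which unrounded* SATURATE*, with any size limit of at most $\lambda\alpha k$, returns a set of worst-case score at most 1. This holds however ties are broken.*

For $\lambda=1$, one such instance has $k=2$, $m=1020$ and $d=1022$. At a feasible level just above 1, GPC selects 16 elements, whereas $\alpha k<15.9$. Reading the logarithm in $\alpha$ to base 2 does not rescue the printed statement, since that multiplies $\alpha$ by at most $1/\ln2<2$.

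## 6 Related Work

### 6.1 Greedy Covering

The logarithmic bound for greedy set cover goes back to Johnson (1974) and Lovász (1975). Wolsey (1982) extended it to submodular covering with arbitrary costs. We treat only unit costs, which is the setting of the theorem in question.

At a fixed level, our ingredients are classical. Lemma 2 is the averaging argument of Nemhauser et al. (1978), applied to one objective at a time. Lemma 3 compresses the textbook count of geometric decay followed by $k$ final steps (*cf.* Du et al., 2012).

The shortest earlier route to (2.1) that we know of substitutes this textbook count for Wolsey's theorem. It still needs the submodularity of truncations (*cf.* Fujito, 2000) and of their average, the reduction to covering, and the invariant, precision and iteration count of the search. Theorem 4 needs none of these, and allowing the level to fall adds no step to the count. Theorem 5 brings back only the search, which is part of the algorithm it describes.

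Greedy covering is known to behave badly for real-valued functions; see the example of Goyal et al. (2010). Proposition 6 shows that the search in SATURATE can create this difficulty from integral data. Its construction couples two copies of the familiar bad instance for greedy set cover with geometrically growing blocks (*cf.* Johnson, 1974).

### 6.2 Robust Submodular Optimization

Measuring progress by truncated objectives is the idea of Krause et al. (2008), and our deficit is an affine transform of their function. Anari et al. (2017) extend their approach to matroids, again with an outer search over levels.

Two works are closest to Algorithm 1. Pokutta et al. (2018) use slow greedy progress as a certificate that a level is too high. They then abandon the run and resume the binary search, whereas we keep the selected set. Spaeh and Miyauchi (2025) avoid guessing the optimum by solving, at every step, a linear program whose value bounds it from above. Their algorithm is randomized, respects the budget, and achieves a $(1-1/e-\varepsilon)$ approximation when the budget is large compared with the number of objectives. We are not aware of an earlier derivation of (2.1) from a single run.

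## 7 Conclusions

The bicriterion guarantee for robust submodular selection rests on two facts. At any achievable level, some element removes a $1/k$ share of the deficit. At nonincreasing integer levels, this can happen at most $\alpha k$ times. These facts give the guarantee in one greedy run, and they prove it for SATURATE once its levels are rounded. Without rounding, SATURATE needs twice the stated size limit in the worst case.

## A Proofs

### A.1 The Main Guarantee

**[Lemma 2]** Let $A^*$ be an optimal set, with $|A^*|\le k$. For each $i$, submodularity and monotonicity give
$$\sum_{s\in A^*}\bigl(F_i(A+s)-F_i(A)\bigr)\;\ge\;F_i(A\cup A^*)-F_i(A)\;\ge\;(c-F_i(A))^+ .$$
The sum remains at least $(c-F_i(A))^+$ if each of its nonnegative terms is capped at that value, since either no term changes or one term equals the cap. Summing over $i$ and using (3.1), the gains of the elements of $A^*$ total at least $D_c(A)$. One of them is therefore at least $D_c(A)/k$. ∎

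**[Lemma 3]** Suppose $T$ elements are added. Since $\alpha\ge1$, we may assume $T>k$. Let $r_0,\dots,r_{T-1}$ be the deficits just before the additions. The first element is good and gains at most $d$, so $r_0\le kd$. Every added element is good, and lowering the level cannot raise the deficit, so $r_{t+1}\le(1-1/k)\,r_t$. The last $k$ terms are thus strictly decreasing positive integers, and
$$k\;\le\;r_{T-k}\;\le\;(1-1/k)^{T-k}\,kd\;\le\;e^{\,1-T/k}\,kd. \tag{A.1}$$
Taking logarithms gives $T\le k(1+\ln d)$. ∎

**[Theorem 4]** The level is an integer and starts at or above $c^*$. By Lemma 2 it is lowered only when it exceeds the integer $c^*$, so it never falls below $c^*$. By Lemma 3 at most $\alpha k$ elements are added. The loop therefore ends, and then $\min_iF_i(A)\ge c\ge c^*$. This proves (2.1).

For the implementation, store the $m|\mathcal V|$ values $F_i(A+s)$. They need recomputing only after an addition, which gives the evaluation bound. A run of decrements ends at the largest integer $c'\le c$ for which some $s$ satisfies $D_{c'}(A+s)\le(1-1/k)D_{c'}(A)$. For each $s$, this inequality is linear in $c'$ on each of the at most $2m+1$ intervals cut out by the values $F_i(A)$ and $F_i(A+s)$. Solving these linear inequalities performs the whole run at once. ∎

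**[Theorem 5]** If $c\le c^*$, then $\lceil c\rceil\le c^*$. By Lemma 2, GPC$(\lceil c\rceil)$ then adds only good elements, and by Lemma 3 it adds at most $\alpha k$ of them. Hence $c_{\max}\ge c^*$ throughout. By construction, $|A_{best}|\le\alpha k$ and $\min_iF_i(A_{best})\ge c_{\min}$. At termination $c_{\min}>c_{\max}-1/m\ge c^*-1$, so integrality gives $\min_iF_i(A_{best})\ge c^*$.

Let $M=\min_iF_i(\mathcal V)$. If $M=0$, the loop is not entered. Otherwise it runs at most $1+\log_2(mM)\le1+\log_2\sum_iF_i(\mathcal V)$ times. Since $\lceil c\rceil\le M$, each call of GPC stops within $|\mathcal V|$ additions, each using $\mathcal O(m|\mathcal V|)$ evaluations. ∎

### A.2 Fractional Levels

**[Proposition 6(a)]** By the proof of Theorem 5, it suffices to show that GPC$(c)$ adds at most $2\alpha k$ elements when $c\le c^*$ has fractional part $\theta\in(0,1)$. All these elements are good, by Lemma 2.

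Each term of (3.1) is a nonnegative integer, or $\theta$ plus a nonnegative integer. At most $d$ terms are nonzero, since a nonzero term requires $F_i(\{s\})\ge1$. Every positive gain therefore lies in $[1,d]$ or in $[\theta,\theta d]$.

Fix $\eta\in\{1,\theta\}$, and let $r_0,\dots,r_{T-1}$ be the deficits just before the additions whose gains lie in $[\eta,\eta d]$. If $T>k$, then $r_0\le k\eta d$, $r_{t+1}\le(1-1/k)r_t$ and $r_{T-k}\ge k\eta$. So (A.1) holds for the numbers $r_t/\eta$, and $T\le\alpha k$. The two values of $\eta$ account for all additions. ∎

**[Proposition 6(b)]** *The instance.* Fix $k\ge2$ such that $\rho=k/(k-1)$ satisfies $\lambda\rho<2$, and let $p$ be a large integer. Define
$$S_0=0,\qquad n_j=\Bigl\lfloor \frac{S_{j-1}}{k-1}\Bigr\rfloor+1,\qquad S_j=S_{j-1}+n_j .$$
The $n_j$ are nondecreasing, and $kn_j\ge S_j+1$. Also $S_j\le\rho S_{j-1}+1$, so $S_p\le k\rho^p$.

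There are $m=2kS_p$ objectives, divided into blocks $X_1,\dots,X_p,Y_1,\dots,Y_p$ with $|X_j|=|Y_j|=kn_j$. Color the objectives with $k$ colors, using each color equally often within every block. Let $Y=\bigcup_jY_j$, and choose an integer $J$ with $\varepsilon=2^{-J}<1/(2m)$.

The ground set consists of elements $a_1,\dots,a_k$, $x_1,\dots,x_p$ and $y_1,\dots,y_p$, together with a separate set $P_i$ of $2^J-1$ *private* elements for each objective $i$. Define weights by

- $w_i(a_\ell)=2$ if $i$ has color $\ell$;
- $w_i(x_j)=2$ if $i\in X_j$, and $w_i(y_j)=2$ if $i\in Y_j$;
- $w_i(x_p)=1$ if $i\in Y$;

and let all other weights be 0. With the empty maximum equal to 0, put
$$F_i(A)=\max_{s\in A}w_i(s)+|A\cap P_i| .$$
These functions are integral, normalized, monotonic and submodular, and $F_i(\mathcal V)=2^J+1$. The set $\{a_1,\dots,a_k\}$ shows that $c^*\ge2$.

Since $d\le2m\le4k^2\rho^p$ and $k\ln\rho\le\rho$, we have $\alpha k\le\rho p+k(1+\ln(4k^2))$. Take $p$ so large that $\lambda\alpha k<2p$. The search then rejects any level at which GPC selects at least $2p$ elements.

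*Levels $c>2$.* Every objective needs one of its private elements. As $m\ge2p$, these levels are rejected.

*Levels $0<c\le1+\varepsilon$.* We claim that GPC begins by selecting exactly $x_1,\dots,x_p$, in some order. Let $u=\min\{c,1\}$, and note that $m(c-u)<c$.

Initially, $x_p$ gains $kn_pc+kS_pu$. Any other $x_j$, and any $y_j$, gains at most $kn_pc$. A private element gains $u$, and each $a_\ell$ gains $2S_pc<kS_pu+c$. So $x_p$ is selected first. After that, the objectives in $Y$ have total deficit $kS_p(c-u)<c$.

Now suppose only $x$-elements have been selected, and let $j$ be the largest index with $x_j$ unselected. Then $x_j$ gains $kn_jc\ge(S_j+1)c$. Each $a_\ell$ gains less than $S_jc+c$, and each $y$-element or private element gains at most $c$. The next choice is again an $x$-element, which proves the claim.

If $c\le1$, GPC stops at $\{x_1,\dots,x_p\}$, whose worst-case score is 1.

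If $c=1+\varepsilon$, each objective in $Y$ still has deficit $\varepsilon$. Suppose only $y$-elements have been selected since, and let $j$ be the largest index with $y_j$ unselected. Then $y_j$ gains $kn_j\varepsilon\ge(S_j+1)\varepsilon$, while each $a_\ell$ gains at most $S_j\varepsilon$ and each private element at most $\varepsilon$. So GPC selects all the $y$-elements too. It ends with $2p$ elements, and the level is rejected.

*The search.* The first $J$ levels tested are $(2^J+1)/2^t$ for $t=1,\dots,J$. The last equals $1+\varepsilon$ and the others exceed 2, so all are rejected. Every later level satisfies
$$c\le c_{\max}-\frac1{2m}\le1+\varepsilon-\frac1{2m}<1 .$$
The output is therefore $\emptyset$ or $\{x_1,\dots,x_p\}$, and its worst-case score is at most 1.

For the numerical example in Section 5, take $k=2$ and $p=8$. Then $n_j=2^{j-1}$, $m=1020$, and $d=2\cdot256+510=1022$, attained by $x_8$. The only property of $k$ and $p$ needed for $\lambda=1$ is $\alpha k<2p$, which holds here because $2(1+\ln1022)<16$. ∎
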